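\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Exact Price of Truthfulness in Large Coin Offerings\\ under an Inequality Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Wang and Sakurai proposed selling a coin to budget-constrained investors under a cap $g$ on the Gini index of the winners' shares. Their benchmark is the first-best revenue, the highest single price at which a fully informed seller could meet the cap. We determine the fraction of this revenue that a truthful mechanism can guarantee on every profile of private valuations and budgets, when it may randomize and charge different unit prices, and the required number of winners tends to infinity. The fraction is exactly $g/W(g/(1-g))$, where $W$ is the Lambert function. This is about $82.7\%$ for $g=0.6$. It is attained in the limit by a prior-free mechanism that is truthful for every outcome of its random choices. Even a Bayesian mechanism that knows all budgets cannot guarantee more, and truthful single-price mechanisms guarantee strictly less. If the mechanism may miss the required number of winners by an arbitrarily small fraction, the same formula holds for every Lorenz-consistent inequality cap, with $g$ replaced by the largest share $w<1$ that the cap allows one investor in a large population.
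\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design; Initial Coin Offering; Gini Index; Prior-Free Auctions

\section{Introduction}\label{sec:intro}

The issuer of a new coin wants to raise money, and also wants the coin to be widely held. The two goals conflict because much of the money belongs to a few large investors, known as \emph{whales}. Guo, Wang and Sakurai~\cite{GWS} turned this conflict into a mechanism design problem for Initial Coin Offerings (ICOs): maximize revenue subject to a cap on the Gini index of the allocation. They showed that the equilibrium revenue of their \emph{Gini mechanism} approaches the first-best revenue when types are drawn i.i.d., valuations are bounded, and the number of agents tends to infinity.

In that limit every agent has many close substitutes. The markets that motivate the cap look different. In the Gnosis sale, two investors supplied $46\%$ of the money~\cite{GWS}. A Gini cap of $0.6$ still allows one agent to hold $60\%$ of the coin, however many winners there are. Such an agent determines the first-best price, and she has every reason to hide her valuation. We ask how much of the first-best revenue the issuer can secure when nothing is assumed about the investors.

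Prior-free auction theory usually sets dominant bidders aside. Goldberg et al.~\cite{GHKSW} use benchmarks that must sell to several bidders. The guarantees of Borgs et al.~\cite{BCIMS} and Abrams~\cite{Abrams} for private budgets depend on the weight of the largest bidder. Devanur, Ha and Hartline~\cite{DHH} treat general feasibility constraints, but they assume a common budget and lower the top valuation in the benchmark. They also require downward closure, which an inequality cap lacks: reducing the shares of small investors can make a whale's share infeasible. Garimidi, Neuder and Roughgarden~\cite{GNR} study decentralization in procurement, with social cost as the objective. To our knowledge, the optimal revenue guarantee under a Gini cap was not known for any $g\in(0,1)$.

We keep the full first-best benchmark, whales included. The answer depends on the cap through one number, its \emph{whale capacity} $w$. This is the largest share that one agent may hold in a large population, and it equals $g$ for a Gini cap. For $w<1$, let $\rho=\rho(w)$ be the positive solution of
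\begin{equation}\label{eq:rho}
(1-w)\,e^{w/\rho}=\rho .
\end{equation}
Thus $\rho(0)=1$ and $\rho(w)=w/W(w/(1-w))$ for $w>0$. We propose the \emph{presale mechanism} and prove the following. Here $m$ is the required number of winners, and $o(1)$ refers to $m\to\infty$, uniformly in the number of agents $n\ge m$.

\begin{itemize}
\item The presale mechanism earns at least $\rho(w)-o(1)$ of the first-best revenue in expectation, on every type profile (Theorem~\ref{thm:main}). Reporting the true valuation and budget is a dominant strategy even for an agent who sees all random choices.

\item It always allocates the whole coin and always meets the cap. Under a Gini cap it has at least $m$ winners. Under an arbitrary Lorenz-consistent cap it has at least $(1-o(1))m$. The cap need not be convex or come from a continuous index.

\item The fraction $\rho(w)$ cannot be improved. This remains true for Bayes--Nash equilibria of arbitrary mechanisms, even if the prior is known and the only private information is one valuation (Theorem~\ref{thm:upper}). In particular, the whole first-best revenue can be guaranteed in the limit if and only if $w=0$. Caps on the Theil index have this property, and Gini caps do not.

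\item The presale mechanism charges different unit prices and gives some tokens away, whereas~\cite{GWS} requires a single price. This departure is necessary: for $0<w<1$, the guarantees of truthful single-price mechanisms stay bounded away from $\rho(w)$ (Theorem~\ref{thm:single}). We do not determine the best single-price guarantee.
\end{itemize}

Several ingredients are borrowed. We learn about small investors by random sampling~\cite{GHKSW,BCIMS}, and we give leftovers to an agent whose report is ignored, as in Faltings~\cite{Faltings}. Our rising prices are in the spirit of threat-based one-way trading~\cite{EFKT} and of pricing with a known range of valuations~\cite{EM}. The upper bound uses Myerson's payment identity~\cite{Myerson} with an equal-revenue distribution. The new difficulty is that selling to whales changes what may be sold to everyone else, possibly discontinuously, while the mechanism does not know who the whales are.

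Our results identify a limit. The number of winners that our proof needs is very large, and we make no claim about running time. As in~\cite{GWS}, identities are verified. See~\cite{YCMC} for the effect of false names on inequality measures.

\section{Model Description}\label{sec:model}

One divisible coin is offered to a set $N$ of $n$ agents. Agent $i$ has a private valuation $v_i\ge0$ and a private budget $b_i\ge 0$. If she receives the share $a_i$ and pays $c_i$, her utility is $v_ia_i-c_i$ when $c_i\le b_i$, and $-\infty$ otherwise. An outcome names a set of \emph{winners} who share the whole coin. As in~\cite{GWS}, inequality is measured among the winners, and a winner's share may be zero.

A \emph{share vector} is a nonnegative vector of any finite length with sum $1$. For a nonnegative vector $a$ of length $k$, let $M_a(r/k)$ be the sum of its $r$ largest entries, and interpolate linearly on $[0,1]$. For a share vector, put
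\[
D_a(u)=M_a(u)-u .
\]
This is the gap between the Lorenz curve, read from the richest agent down, and perfect equality. It is concave and vanishes at $0$ and $1$. To show that $D_a$ lies below a concave function, it suffices to compare them at the breakpoints $r/k$.

\begin{definition}[Inequality cap]
An inequality cap is a nonempty set $\C$ of share vectors such that $a\in\C$ and $D_x\le D_a$ imply $x\in\C$, for share vectors $x$ of any length. Its whale capacity is
\[
w=\lim_{q\downarrow0}\ \sup_{a\in\C}M_a(q).
\]
\end{definition}

Every nonempty sublevel set of a Lorenz-consistent index is an inequality cap. The Gini index is $G(a)=2\int_0^1D_a$, and the \emph{Gini cap} $g\in(0,1)$ is the set $\{a:G(a)\le g\}$. For length $k$ we also have the standard identity
\begin{equation}\label{eq:gini}
1-G(a)=\frac1k\sum_{r,s}\min\{a_r,a_s\}.
\end{equation}

Let $x^{k,y}$ be the share vector that splits $1-y$ equally among $k$ agents and gives the first agent an extra $y$.

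\begin{proposition}\label{prop:capacity}
If $0\le y<w$, then $x^{k,y}\in\C$ for every $k$. Conversely, if $x^{k,y}\in\C$ for every $k$, then $y\le w$. The Gini cap $g$ has $w=g$.
\end{proposition}

\begin{proof}
At a breakpoint $u>0$ we have $D_{x^{k,y}}(u)=y(1-u)$. Let $y<w$ and pick $0<q<\min\{1/k,w-y\}$. Some $a\in\C$ has $D_a(q)\ge y$. By concavity, $D_a(u)\ge y(1-u)$ for $u\ge q$, so $x^{k,y}\in\C$. The converse holds because $M_{x^{k,y}}(q)\ge y$ when $k\ge1/q$. Finally, $G(x^{k,y})=y(1-1/k)$.
\end{proof}

If $w=1$, it follows that $\C$ contains every strictly positive share vector. \textbf{We assume $w<1$ throughout.} The left side of~\eqref{eq:rho} is nonincreasing in $\rho$, so $\rho$ is unique. It satisfies $1-w\le\rho\le1$, with both inequalities strict when $w>0$. The function $(1-y)e^{y/\rho}$ is log-concave, and equals $1$ at $y=0$ and $\rho$ at $y=w$. Hence
\begin{equation}\label{eq:key}
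(1-y)\,e^{y/\rho}\ge\rho\qquad\text{for }0\le y\le w.
\end{equation}

We allow all winner numbers from $m$ to $n$, as in the asymptotic theorem of~\cite{GWS}. The choice $m=n$ measures inequality among all agents.

\begin{definition}[First-best revenue]
A price $p$ is achievable if there are at least $m$ winners and a share vector $a\in\C$ on them such that every winner $i$ with $a_i>0$ has $v_i\ge p$ and $b_i\ge pa_i$. The first-best revenue $\OPT$ is the supremum of the achievable prices.
\end{definition}

A mechanism never charges more than the reported budget. We call it \emph{truthful} if, whatever the others report, a true report maximizes an agent's expected utility and makes it nonnegative. It is \emph{universally truthful} if this holds for every outcome of its random choices.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Informal description of the presale mechanism:} A small sample tells us how much money $h(y)$ the small investors can pay if a share $y$ is set aside for whales. We first hold a presale. When it has sold a share $y$ for a total of $t(y)$, the unit price is $1/\rho$ times the best revenue $t+h$ secured so far. We then sell the rest of the coin in small lots.

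\smallskip
Suppose that the first best has price $p$ and gives $y$ to whales, so that $h\ge(1-y)p$ on $[0,y]$. If the presale price rises above $p$, we have already secured $\rho p$. Otherwise the whales buy at least $y$. Since $t'\ge(t+h)/\rho$, we have then secured $(1-y)pe^{y/\rho}$, which is at least $\rho p$ by~\eqref{eq:key}.
}}
\end{center}

\section{Formal Mechanism Description}\label{sec:mechanism}

Fix $0<\eps\le(1-w)/10$ with $1/\eps$ an integer, and put
\[
\eta=\eps^2/30,\qquad \theta=1+4\eta .
\]
Let $d$ be a positive integer that depends only on $\eps$. It is specified in the proof of Proposition~\ref{prop:certify}. The mechanism draws $s$ uniformly from $\{1,\dots,\eps^{-2}\}$ and sets
\[
Q=\lceil d/\eta\rceil\,\eps^{-3s},\qquad \sigma=1/Q,\qquad \tau=\eps\sigma .
\]
The presale sells \emph{units} of size $\sigma$, and the public sale sells \emph{seats} of size at most $\tau$. There are finitely many possible values of $Q$. We always take $m$ to be sufficiently large in terms of $\C$ and $\eps$.

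A share vector $x$ is \emph{admissible} if it has length at least $(1-\eps^2)m$ and $D_x\le(1-\eps)D_a$ for some $a\in\C$. Admissible vectors belong to $\C$.

\begin{definition}[Plan]
A plan consists of a price $P$, which is an integer power of $1+\eps$, and numbers $\tau/2\ge\ell_1\ge\dots\ge\ell_L\ge0$ such that
\[
(1-\eps^2)m\le L\le(1-3\eta)n,\qquad \sum_{r>Q+1}\ell_r\ge2\eps .
\]
It has \emph{room for $j$ units} if
\[
\alpha_j=\frac1L\Big(1-\sum_r\ell_r-j(\sigma+\tau)\Big)\ge0
\]
and every share vector $x$ of length $L$ with $x_r\ge\alpha_j+\ell_r$ for all $r$ is admissible. Every plan is required to have room for $0$ units. Its \emph{yield} is $P\sum_{r>Q+1}\ell_r$.
\end{definition}

Room for $j$ units implies $j\le Q$. It also implies room for fewer units, because $\alpha_j$ decreases in $j$. When a plan is used with $j$ units, seat $r$ has size $\alpha_j+\ell_r\le1/L+\tau/2\le\tau$ and costs $P\ell_r$. The seat is \emph{priced} if $\ell_r>0$ and \emph{free} otherwise. Note that $L\ge Q+2$.

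An agent \emph{qualifies} for seat $r$ if $v_i\ge P$ and $b_i\ge P\ell_r$. A set of agents \emph{supports a plan at rate $\lambda$} if, for each priced seat $r$, at least $\lambda(r+d)$ of its members qualify for that seat. Lowering the price of a plan preserves support.

\begin{definition}[Presale mechanism]
Every agent reports a valuation and a budget. The following steps use the reports.
\begin{enumerate}
\item \textbf{Sampling.} Draw $Q$. Independently put each agent in $S_0$ with probability $\eta$, and then each remaining agent in $S_1$ with probability $\eta$. Let $B$ be the rest. If $|B|<(1-3\eta)n$, split the coin equally among $N$ for free and stop. Otherwise $S_0$ and $S_1$ receive and pay nothing. A uniformly random member of $B$ is the \emph{sink}. The other members, in index order, form the \emph{queue}.

\item \textbf{Plans.} Let $\hat P$ be the highest price of a plan that $S_0$ supports at rate $\eta\theta^4$. A plan is \emph{certified} if its price lies in $[\eps^2\hat P,\hat P]$ and $S_1$ supports it at rate $\eta\theta$. If $\hat P$ is undefined or no plan is certified, split the coin equally among $B$ for free and stop.

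Let $J$ be the largest number of units for which a certified plan has room. For $0\le j\le J$, let $h_j$ be $1-\eps$ times the supremum of the yields of the certified plans with room for $j$ units. Using only the samples' reports, choose such a plan $\Pi_j$ with yield at least $h_j$.

\item \textbf{Prices.} Put $t_0=0$ and $R_j=t_j+h_j$, where for $0\le j<J$
\begin{equation}\label{eq:prices}
\pi_{j+1}=\frac1\rho\max_{j'\le j}R_{j'},\qquad t_{j+1}=t_j+\sigma\pi_{j+1}.
\end{equation}
Unit $j$ has price $\pi_j$ and costs $\sigma\pi_j$. Call $j$ a \emph{checkpoint} if $R_j=\max_{j'\le j}R_{j'}$.

\item \textbf{Presale.} Each agent in the queue in turn orders the longest run of next available units whose prices are at most her valuation and whose total cost is within her budget. Let $U\le J$ be the number of units ordered. The \emph{closing point} $j$ is the last checkpoint that is at most $U$. Units $1,\dots,j$ are delivered and paid for, and orders for later units are void. An agent who receives a unit is a \emph{presale buyer}.

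\item \textbf{Public sale.} Use $\Pi_j$ with $j$ units. If there are $\nu$ presale buyers, remove seats $1,\dots,\nu+1$. Serve the other agents in the queue in turn, with the following menus.
\begin{itemize}
\item If the number of remaining priced seats equals the number of unserved agents, including the current one, her only option is the first remaining seat, at no cost.
\item Otherwise she may take any one remaining seat at its cost. If no free seat remains, she may also take nothing.
\end{itemize}
She receives her best affordable option. Ties favor the larger share and then the earlier seat.

\item \textbf{Bonuses.} For each presale buyer $i$, let $\mathcal M_i$ be the menu that she would have faced in Step 5 had she ordered no units, and put
\[
\Phi_i(v)=\max\{vx-c:\ \text{$\mathcal M_i$ offers the share $x$ at cost $c$}\}.
\]
If her first unit has price $\pi$, she receives the additional share $\beta_i=\Phi_i(\pi)/\pi$ for free. The sink receives the rest of the coin for free.
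\end{enumerate}
\end{definition}

Checkpoints are needed because $h_j$ may drop abruptly, so that selling one more unit can reduce revenue. The bonus compensates a presale buyer for missing the public sale. Step 5 does not depend on bonuses, so Step 6 is not circular.

Every menu contains an option of cost zero, and all its shares are at most $\tau$. Hence $0\le\beta_i\le\tau$. The prices satisfy $0<h_0\le\pi_1\le\pi_2\le\cdots$. A certified plan with price $P$ has yield at least $2\eps P$, so
\begin{equation}\label{eq:cheap}
h_0\ge 2\eps(1-\eps)P\ge\eps P .
\end{equation}
Its seats therefore cost at most $P\tau\le\sigma h_0$. That is, \emph{no seat costs more than a unit}.

\begin{proposition}\label{prop:feasible}
For all reports and all random choices, the mechanism allocates the whole coin according to an admissible share vector. If $\C$ is a Gini cap $g\ge\eps$, it can name at least $m$ winners and still meet the cap.
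\end{proposition}

\begin{proof}
The equal splits in Steps 1 and 2 are admissible. Otherwise, the public sale starts with $L-\nu-1$ seats and $|B|-\nu-1\ge L-\nu-1$ agents. Whenever the two counts are equal, the current agent must take a seat: either all remaining seats are priced, or a free seat remains. So all seats are taken.

Match the sink with seat $1$ and the presale buyers with seats $2,\dots,\nu+1$. Each presale buyer holds at least $\sigma\ge\tau$, and hence at least the size of her seat. Together they hold at most $j\sigma+\nu\tau\le j(\sigma+\tau)$. The seats have total size $1-j(\sigma+\tau)$, so the sink also holds at least the size of her seat. Since $\Pi_j$ has room for $j$ units, the resulting vector is admissible.

Under a Gini cap, an admissible vector has index at most $(1-\eps)g$. If it has fewer than $m$ entries, add winners with share zero until it has $m$. By~\eqref{eq:gini}, the new index $G$ satisfies $1-G\ge(1-\eps^2)(1-g+\eps g)\ge1-g$.
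\end{proof}

\begin{proposition}\label{prop:fill}
If $B$ supports every certified plan at rate $1$, then the revenue is at least $\max_{j\le U}R_j$.
\end{proposition}

\begin{proof}
We claim that throughout the public sale, at least $s+1$ unserved agents qualify for the $s$-th remaining priced seat. Initially this is seat $s+\nu+1$. At least $s+\nu+1+d$ members of $B$ qualify for it, and only $\nu+1$ members have left.

The claim implies that the current agent gets the second kind of menu. If she qualifies for no remaining priced seat, serving her preserves the claim. Otherwise $v_i\ge P$. Her utility $v_i\alpha_j+(v_i-P)\ell_r$ is then nonnegative and nondecreasing in $\ell_r$, so she takes the first remaining seat that she can afford. Earlier seats lose no qualified agent. Later seats lose at most one, and their positions also drop by one. This proves the claim.

All seats after the first $\nu+1\le Q+1$ are therefore sold at full cost. The revenue is at least $t_j+h_j=R_j$, where $j$ is the closing point, and this $j$ maximizes $R_j$ over $j\le U$.
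\end{proof}

\section{Equilibrium under the Presale Mechanism}\label{sec:equilibrium}

An agent's order can change the closing point, the plan, and the prices faced by later agents. We first show that she cannot exploit any of these effects.

\begin{proposition}\label{prop:truthful}
The presale mechanism is universally truthful.
\end{proposition}

\begin{proof}
Fix the random choices and the reports of all agents except $i$. A sampled agent or the sink cannot affect her own outcome, and pays nothing. The same holds for everyone if the mechanism stops in Step 1 or 2. So let $i$ be in the queue. She has no influence on Steps 1 to 3, or on the number $j_0$ of units ordered before her turn.

Her report acts only through her order, which consists of units $j_0+1,\dots,E$ for some $E\ge j_0$, and through her choice from a menu. Let $U(E)$ be the resulting number of units ordered and $j(E)$ the closing point.

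\emph{Both are nondecreasing in $E$.} Suppose that a later agent orders up to unit $j'$ from some starting point. From any later starting point below $j'$, the units up to $j'$ are still acceptable and affordable. So the end of her order is nondecreasing in its start, and we apply this to the later agents one by one.

Put $f(E)=\min\{E,j(E)\}$, which is also nondecreasing. Agent $i$ is a presale buyer exactly when $f(E)>j_0$. In that case she receives units $j_0+1,\dots,f(E)$.

\emph{If she is not a presale buyer, she faces the menu $\mathcal M_i$.} This is the definition of $\mathcal M_i$ when $E=j_0$. Otherwise $j(E)\le j_0\le U(j_0)\le U(E)$, so $j(E)=j(j_0)$. The plan and the presale buyers are then the same as after an empty order, and so is the public sale up to her turn.

If $j_0=J$, or if she cannot afford unit $j_0+1$, she cannot gain by becoming a presale buyer. A true report gives her the best affordable option in $\mathcal M_i$, which has nonnegative utility.

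Now suppose that she can afford unit $j_0+1$, and let $\pi=\pi_{j_0+1}$. She can afford every seat, so her best utility in the public sale is $\Phi_i(v_i)\ge0$. If she receives the units up to $f>j_0$ and can pay for them, her utility is
\[
\Psi(f)=\beta_iv_i+\sigma\sum_{s=j_0+1}^{f}(v_i-\pi_s),
\]
where $\beta_i=\Phi_i(\pi)/\pi$ does not depend on her report. The function
\[
v\mapsto\beta_iv+\sigma(v-\pi)-\Phi_i(v)
\]
vanishes at $v=\pi$. It is nondecreasing, because the slopes of $\Phi_i$ are at most $\tau\le\sigma$.

If $v_i<\pi$, it follows that $\Psi(f)\le\Psi(j_0+1)\le\Phi_i(v_i)$ for all $f>j_0$. Her truthful order is empty, and it is optimal.

If $v_i\ge\pi$, her truthful order ends at some $E^*>j_0$, and
\[
0\le\Phi_i(v_i)\le\Psi(j_0+1)\le\dots\le\Psi(E^*).
\]
So a deviation with $f(E)\le f(E^*)$ does not help. This covers all $E\le E^*$. Let $E>E^*$. If $f(E)\le E^*$, then $f(E)=j(E)$ is a checkpoint that is at most $E^*\le U(E^*)$, and again $f(E)\le f(E^*)$. If $f(E)>E^*$, then either she exceeds her budget or $\pi_{E^*+1}>v_i\ge\pi_{E^*}$. In the latter case the price rises after unit $E^*$, so $E^*$ is a checkpoint by~\eqref{eq:prices}. A true report then gives her $\Psi(E^*)>\Psi(f(E))$.
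\end{proof}

From now on all reports are true. We want to turn a first-best outcome into a plan. The first best may spread a large share over many whales, while the presale may sell all of it to one. The next proposition shows that every inequality cap tolerates this pooling, after a small move toward equality.

\begin{proposition}\label{prop:pool}
There is $q\in(0,1-\eta)$, depending only on $\C$ and $\eps$, with the following property. Let $\Gamma$ be concave and nondecreasing on $[0,1]$ and linear on $[1-\eta,1]$, with $\Gamma(0)\ge\eps$ and $\Gamma(1)=1$. Suppose that $\Gamma=M_a$ on $[q,1-\eta]$ for some $a\in\C$. If a share vector $x$ satisfies
\[
D_x(u)\le(1-\eps)^2(\Gamma(u)-u)\quad\text{for all }u,
\]
then $D_x\le(1-\eps)D_{a'}$ for some $a'\in\C$.
\end{proposition}

\begin{proof}
Otherwise there are counterexamples $(\Gamma_s,a^s,x^s)$ for a sequence $q_s\to0$. By Helly's selection theorem for bounded monotone functions, we may assume that $\Gamma_s$ converges pointwise on $(0,1]$ to a function $\Gamma_\infty$. Set $\Gamma_\infty(0)=\lim_{u\downarrow0}\Gamma_\infty(u)$. Then $\Gamma_\infty$ is concave, continuous, and linear on $[1-\eta,1]$. Concavity of the $\Gamma_s$ gives
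\[
\Gamma_\infty(u)-u\ge\eps(1-u)\ge\eps\eta\qquad\text{for }u\le1-\eta .
\]

Take a finite grid on $[0,1]$ such that $\Gamma_\infty$ rises by at most $\eps^2\eta/2$ between neighboring points. Fix $s$ such that $\Gamma_s\le\Gamma_\infty+\eps^2\eta/2$ at the positive grid points. By monotonicity, $\Gamma_s\le\Gamma_\infty+\eps^2\eta$ everywhere. Hence
\[
(1-\eps)(\Gamma_s(u)-u)<\Gamma_\infty(u)-u
\]
on $[0,1-\eta]$. On $[1-\eta,1]$ both sides are linear and vanish at $1$, so the inequality holds on $[0,1)$.

It follows that $D_{x^s}(u)<(1-\eps)(\Gamma_\infty(u)-u)$ at each of the finitely many breakpoints $u\in(0,1)$ of $x^s$. For every $t$, we have $M_{a^t}\ge\Gamma_t$ on $[q_t,1]$, since $M_{a^t}$ is concave. So for large $t$ we get $D_{x^s}\le(1-\eps)D_{a^t}$ at all these breakpoints, and therefore everywhere. This contradicts the choice of $x^s$.
\end{proof}

Fix an achievable price $p>0$, with winners' shares $a_1\ge\dots\ge a_k$. Given $Q$, call a winner a \emph{whale} if $a_r\ge\sigma/\eps$, and let $y$ be the whales' total share. There are at most $Q$ whales and $k\ge m$, so for large $m$
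\begin{equation}\label{eq:y}
y\le M_a(Q/m)\le w+\eps .
\end{equation}
Call $Q$ \emph{good} if the shares in the interval $(\tau/2,\sigma/\eps)$ add up to at most $\eps$. These intervals are disjoint for the $\eps^{-2}$ possible values of $Q$. So at most $1/\eps$ values are not good, and $Q$ is good with probability at least $1-\eps$.

\begin{proposition}\label{prop:plan}
Let $Q$ be good and put $j^*=\lfloor\max\{0,y-3\eps\}/(\sigma+\tau)\rfloor$. There is a plan $\Pi$ with price $P_0\in(p/(1+\eps),p]$ that $N$ supports at rate $\theta^5$, that has yield at least $(1-y-6\eps)p$, and that has room for $j^*$ units.
\end{proposition}

\begin{proof}
Let $P_0$ be the largest integer power of $1+\eps$ that is at most $p$. Put
\[
z_r=\min\{a_r,\ a_Q,\ \tau/2\},\qquad Z=1-\sum_rz_r .
\]
At most $2/\tau$ entries of $z$ differ from those of $a$. The bound $\tau/2$ removes between $y-\eps$ and $y+\eps$ in total, because there are at most $Q$ whales and $Q$ is good. The bound $a_Q$ removes at most a further $Q\tau/2\le\eps$. Thus
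\[
y-\eps\le Z\le y+2\eps .
\]
Let $F$ equal $M_z$ on $[0,1-\eta]$ and the chord of $M_z$ on $[1-\eta,1]$. Then $F$ is concave and nondecreasing, $F\le M_z$, and $F(1)=1-Z$. Define
\[
L=\lfloor k/\theta^7\rfloor,\qquad
\ell_r=(1-\eps)^2\Big(F\Big(\frac rL\Big)-F\Big(\frac{r-1}L\Big)\Big).
\]
Since $1-28\eta\le\theta^{-7}\le1-3\eta$, we have $(1-\eps^2)k\le L\le(1-3\eta)n$ for large $m$. The $\ell_r$ are nonnegative and nonincreasing.

\emph{Support.} Let $i(r)=\lfloor(1-\eta)k(r-1)/L\rfloor+1$. The right derivative of $F$ at $(r-1)/L$ is at most its right derivative at $(1-\eta)(r-1)/L$, which is $kz_{i(r)}$. Hence
\[
\ell_r\le(1-\eps)^2\frac kL z_{i(r)}\le z_{i(r)}\le\tau/2 .
\]
If $\ell_r>0$, the first $\max\{Q,i(r)\}$ winners have shares of at least $\ell_r$, so they qualify for seat $r$. Since $(1-\eta)\theta\ge1$, we have $i(r)\ge\theta^6(r-1)$. If $4\eta(r-1)\ge d+1$, this is at least $\theta^5(r+d)$. Otherwise
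\[
\theta^5(r+d)\le\theta^6\,\frac{d+1}{4\eta}\le\frac d\eta\le Q .
\]
In both cases enough agents qualify.

\emph{Yield.} We have $\sum_r\ell_r=(1-\eps)^2(1-Z)\ge1-y-4\eps$, and the first $Q+1$ terms add up to at most $\eps$. So $\sum_{r>Q+1}\ell_r\ge1-y-5\eps$, which is at least $2\eps$ by~\eqref{eq:y}. The yield is at least $(1-y-6\eps)p$.

\emph{Room.} Let $Z'=j^*(\sigma+\tau)$. Then $Z'\le\max\{0,Z-2\eps\}\le(1-\eps)^2Z$, so
\[
L\alpha_{j^*}=1-(1-\eps)^2(1-Z)-Z'\ge0 .
\]
Let $x$ be a share vector with $x_r\ge\alpha_{j^*}+\ell_r$ for $r=1,\dots,L$. Its entries exceed these lower bounds by $Z'$ in total. So at each breakpoint $u=r/L$,
\begin{equation}\label{eq:room}
D_x(u)\le Z'(1-u)+(1-\eps)^2\big(F(u)+Zu-u\big).
\end{equation}

If $Z<\eps$, then $Z'=0$. Both $z$ and $a-z$ are nonincreasing, so $F(u)+Zu\le M_z(u)+M_{a-z}(u)=M_a(u)$. Thus $D_x\le(1-\eps)^2D_a$, and $x$ is admissible.

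If $Z\ge\eps$, put $\Gamma=Z+F$. The right side of~\eqref{eq:room} is at most $(1-\eps)^2(\Gamma(u)-u)$. Also $\Gamma=M_a$ on $[2/(\tau k),1-\eta]$, and $2/(\tau k)\le q$ for large $m$. By Proposition~\ref{prop:pool}, $x$ is admissible.
\end{proof}

Next we show that the samples find this plan unless they find a much more expensive one. The first sample restricts the second to boundedly many prices, which keeps all error probabilities independent of $n$.

\begin{proposition}\label{prop:sample}
Fix a set $X$ of agents and a price $P$. Let $Y$ contain each member of $X$ independently with probability $\eta$. Except with probability $\delta(d)=\sum_{s\ge\eta d}2e^{-\eta^3s/3}$, the following hold for all plans with price $P$ and all $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If $X$ supports the plan at rate $\theta\lambda$, then $Y$ supports it at rate $\eta\lambda$ and $X\setminus Y$ at rate $\lambda$.
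\item[(b)] If $Y$ supports the plan at rate $\eta\theta\lambda$, then $X\setminus Y$ supports it at rate $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $c$ varies, the sets $A=\{i\in X:v_i\ge P,\ b_i\ge c\}$ form a chain, so there is at most one of each size. By the Chernoff bound and a union bound, except with probability $\delta(d)$, all such sets with $|A|\ge\eta d$ satisfy
\[
(1-\eta)\eta|A|\le|A\cap Y|\le(1+\eta)\eta|A|,
\]
and hence $|A\setminus Y|\ge(1-2\eta)|A|$. Under either hypothesis, the members of $X$ who qualify for a given priced seat form such a set. Part (a) follows from $\theta(1-2\eta)\ge1$, and part (b) from $\theta(1-2\eta)\ge1+\eta$.
\end{proof}

\begin{proposition}\label{prop:certify}
Fix a good $Q$. With probability at least $1-\eps$ over the samples, $\hat P$ is defined, some plan is certified, $B$ supports every certified plan at rate $1$, and either $\Pi$ is certified or $h_0\ge p$.
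\end{proposition}

\begin{proof}
Let $P^*$ be the highest price of a plan that $N$ supports at rate $\theta^3$, and let $\Pi^*$ be such a plan. They exist by Proposition~\ref{prop:plan} and do not depend on the samples.

Apply Proposition~\ref{prop:sample} to $(X,Y)=(N,S_0)$ at the prices $P_0$, $P^*$ and $(1+\eps)P^*$. Then condition on $S_0$, and apply it to $(N\setminus S_0,S_1)$ at every plan price in $[\eps^2\hat P,\hat P]$. We choose $d$ so large that
\[
\Big(4+\frac{2\ln(1/\eps)}{\ln(1+\eps)}\Big)\delta(d)\le\eps .
\]
All these applications then succeed with probability at least $1-\eps$. Assume that they do.

By (a), $S_0$ supports $\Pi$ at rate $\eta\theta^4$, so $\hat P\ge P_0$. If $\hat P>P^*$, then after lowering a price, $S_0$ supports a plan with price $(1+\eps)P^*$ at rate $\eta\theta^4$. By (b), $N$ supports it at rate $\theta^3$, contrary to the choice of $P^*$. So $P_0\le\hat P\le P^*$.

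By (a), $N\setminus S_0$ supports both $\Pi$ and $\Pi^*$ at rate $\theta^2$. If $\hat P\le p/\eps$, then $P_0\ge\eps^2\hat P$, and (a) shows that $\Pi$ is certified. If $\hat P>p/\eps$, then (a) shows that $\Pi^*$, with its price lowered to $\hat P$, is certified. In that case $h_0\ge\eps\hat P>p$ by~\eqref{eq:cheap}. Finally, (b) shows that $B$ supports every certified plan at rate $1$.
\end{proof}

We can now compare the revenue with the first best.

\begin{theorem}\label{thm:main}
Let $\C$ be an inequality cap with whale capacity $w<1$, and let $\gamma>0$. There is $m_0$ such that for all $n\ge m\ge m_0$, the presale mechanism with a suitable $\eps$ has the following properties.
\begin{itemize}
\item It is universally truthful in valuations and budgets.
\item It always allocates the whole coin to at least $(1-\gamma)m$ winners, with share vector in $\C$. If $\C$ is a Gini cap, there are at least $m$ winners.
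\item On every type profile, its expected revenue is at least $(\rho(w)-\gamma)\,\OPT$.
\end{itemize}
\end{theorem}

\begin{proof}
For small $\eps$, the first two claims follow from Propositions~\ref{prop:truthful} and~\ref{prop:feasible}. For the third, fix $p$ and $a$ as above. With probability at least $1-4\eps$, all of the following hold.
\begin{enumerate}
\item $Q$ is good.
\item The conclusion of Proposition~\ref{prop:certify} holds.
\item The mechanism does not stop in Step 1.
\item The whales in the queue have total first-best share at least $y-\eps$.
\end{enumerate}
For item 3, use Chebyshev's inequality and $\Ex|S_0\cup S_1|\le2\eta n$. For item 4, each agent is sampled or becomes the sink with probability at most $2\eta+2/n\le\eps^2$, and we use Markov's inequality.

Assume all four. By Proposition~\ref{prop:fill}, the revenue is at least $R=\max_{j\le U}R_j$. If $h_0\ge p$, then $R\ge p$. Otherwise $\Pi$ is certified, so $J\ge j^*$ and
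\[
h_j\ge h:=(1-y-7\eps)p>0\qquad\text{for all }j\le j^* .
\]

Suppose first that $U<j^*$. We claim that $\pi_{U+1}>p$. If not, every whale in the queue ended her order only because of her budget. Whale $r$ has a budget of at least $pa_r$, so her order has size at least $a_r-\sigma\ge(1-\eps)a_r$. Then $U\sigma\ge(1-\eps)(y-\eps)\ge y-2\eps\ge j^*\sigma$, a contradiction. Therefore $R=\rho\pi_{U+1}>\rho p$.

Suppose next that $U\ge j^*$. By~\eqref{eq:prices}, $t_{j+1}+h\ge(1+\sigma/\rho)(t_j+h)$ for $j<j^*$. We have $y-5\eps\le j^*\sigma\le1$ and $\sigma\le\eps$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain
\[
R\ge t_{j^*}+h\ge h\,(1+\sigma/\rho)^{j^*}\ge(1-y-7\eps)\,e^{y/\rho}\,e^{-6\eps/\rho^2}\,p .
\]
Let $y_0=\min\{y,w\}$. By~\eqref{eq:y}, $1-y-7\eps\ge(1-y_0)\big(1-\frac{8\eps}{1-w}\big)$. Applying~\eqref{eq:key} at $y_0$ gives
\[
R\ge\Big(1-\frac{8\eps}{1-w}\Big)e^{-6\eps/\rho^2}\rho p .
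\]

Since $\rho\ge1-w$, the expected revenue is at least $\big(1-18\eps/(1-w)^2\big)\rho p$. Take the supremum over achievable $p$, and choose $\eps$ small. All lower bounds required of $m$ depend only on $\C$ and $\eps$.
\end{proof}

\section{Worst-Case Markets}\label{sec:worst}

A market with one whale shows that the guarantee is optimal. We allow the competing mechanisms as few as $m/2$ winners, so the slack in Theorem~\ref{thm:main} does not affect the comparison.

\begin{theorem}\label{thm:upper}
Let $\C$ have whale capacity $w<1$, and let $\gamma>0$. For all large $m$ and all $n\ge m$, there is a prior under which only agent $1$'s valuation is uncertain and the following holds. Take any mechanism that always has at least $m/2$ winners with share vector in $\C$. In any Bayes--Nash equilibrium in which budgets are respected and every type has nonnegative expected utility, the expected revenue is at most $(\rho(w)+\gamma)\,\Ex[\OPT]$.

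In particular, no truthful mechanism of this kind earns more than $(\rho(w)+\gamma)\,\OPT$ on every profile with $\OPT>0$.
\end{theorem}

\begin{proof}
Agents $m+1,\dots,n$ have valuation and budget zero. If $w=0$, give the first $m$ agents valuation $1$ and budget $1/m$. Then $\OPT=1$, and no mechanism earns more.

Let $w>0$, and put $H=1/(1-w+1/m)$. For large $m$ we have $H>1/\rho>1$. Agents $2,\dots,m$ have valuation $H$ and budget $1/m$. Agent $1$ has budget $H$ and a valuation $v\in[1/\rho,H]$ with
\[
\Pr[v\ge u]=\frac1{\rho u}\qquad\text{for }1/\rho\le u\le H .
\]
By Proposition~\ref{prop:capacity}, the vector $x^{m,\,1-1/v}$ lies in $\C$. At price $v$, it costs each small investor $1/m$ and costs agent $1$ at most $H$. So $\OPT\ge v$. By~\eqref{eq:rho},
\begin{equation}\label{eq:mean}
\rho\,\Ex[v]=1+\ln(\rho H)=1+\frac w\rho+o(1).
\end{equation}

Agent $1$'s share never exceeds $w_m=\sup_{a\in\C}M_a(2/m)$, and $w_m\to w$. Let $X(v)$ and $T(v)$ be her expected share and payment. Her types have the same budget and can imitate one another. By Myerson's payment identity~\cite{Myerson}, her expected utility at $v$ is her expected utility at $1/\rho$ plus $\int_{1/\rho}^vX(u)\,du$. Hence $T(v)\le vX(v)-\int_{1/\rho}^vX(u)\,du$. The prior has density $1/(\rho v^2)$ below $H$ and an atom of mass $1/(\rho H)$ at $H$, so
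\[
\Ex[T(v)]\le\int_{1/\rho}^H\frac{X(v)}{\rho v}\,dv+\frac{X(H)}\rho-\int_{1/\rho}^H\frac{X(u)}{\rho u}\,du=\frac{X(H)}\rho .
\]
Let $C\le1$ be the total payment of the other agents. Then
\begin{equation}\label{eq:upper}
\Ex[\text{revenue}]\le\Ex[C]+\frac{X(H)}\rho\le1+\frac{w_m}\rho=\rho\,\Ex[v]+o(1).
\end{equation}
Since $\Ex[\OPT]\ge\Ex[v]\ge1$, the theorem follows.
\end{proof}

The same market shows why the presale mechanism needs more than one price. Call a mechanism \emph{single-price} if each of its outcomes has a price $p$ with $c_i=pa_i$ for all $i$. The price may be random.

\begin{theorem}\label{thm:single}
Let $0<w<1$. There is $\gamma>0$ such that, for all large $m$ and all $n\ge m$, no truthful single-price mechanism with at least $m/2$ winners and share vectors in $\C$ earns $(\rho(w)-\gamma)\,\OPT$ in expectation on every profile.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of such mechanisms, with $m\to\infty$, whose expected revenue $\mathrm{Rev}(v)$ in the market above is at least $(\rho-o(1))v$, uniformly in $v$. Both inequalities in~\eqref{eq:upper} are then tight up to $o(1)$. The event $v=H$ has probability at least $1-w$. It follows that
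\[
\mathrm{Rev}(H)\to\frac{\rho}{1-w},\qquad \Ex[C\mid v=H]\to1,\qquad X(H)\to w .
\]
We always have $C\le1$ and $a_1\le w_m$. So, given $v=H$, we have $C\to1$ and $a_1\to w$ in probability. Under a single price the revenue is $C/(1-a_1)$, which is bounded and tends to $1/(1-w)$ in probability. Thus $\mathrm{Rev}(H)\to1/(1-w)$, contradicting $\rho<1$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} reduce the comparison of caps to the computation of $w$. By Proposition~\ref{prop:capacity}, it is enough to evaluate an index on $x^{k,y}$ and let $k\to\infty$. Table~\ref{tb:indices} gives the result for common indices, and Table~\ref{tb:values} gives values of $\rho$. Each guarantee is relative to the first-best revenue under the same cap. At the Gini cap of $0.6$ used in the experiments of~\cite{GWS}, private information costs the issuer about $17.3\%$ of that revenue in the worst large market.

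\begin{table}[h]
\centering
\caption{Whale Capacity of a Cap $g\in(0,1)$}\label{tb:indices}
\begin{tabular}{lcc}
\toprule
Index & Limit on $x^{k,y}$ for $0<y<1$ & $w$\\
\midrule
Gini, Hoover, Atkinson (any positive aversion) & $y$ & $g$\\
Mean logarithmic deviation & $-\ln(1-y)$ & $1-e^{-g}$\\
Theil, coefficient of variation & $\infty$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering
\caption{Optimal Limiting Fraction of the First-Best Revenue}\label{tb:values}
\begin{tabular}{lcccccc}
\toprule
$w$ & $0$ & $0.2$ & $0.4$ & $0.6$ & $0.8$ & $0.9$\\
\midrule
$\rho(w)$ & $1$ & $0.981$ & $0.925$ & $0.827$ & $0.665$ & $0.536$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
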